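# Barrier Zeros Limit the Choice of Control Lyapunov Functions for Safe Stabilization of Single-Input Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The universal formulas of Wang and Krstić turn a control Lyapunov function (CLF) and a control barrier function (CBF) into a safe stabilizer when the two are compatible on the whole state space, and into a safety-prioritizing law otherwise. We establish limits on both constructions for controllable single-input linear plants with an affine barrier of relative degree one. The zeros of the barrier determine exactly when an arbitrary, an even, or a quadratic CLF can be compatible. Every third-order plant with a nonreal pair of unstable zeros is globally safely stabilizable, yet no polynomial CLF of any degree is compatible if the class-$\mathcal K$ function in the barrier inequality grows at most linearly. Prioritizing safety does not make up for incompatibility. We exhibit a globally safely stabilizable fifth-order plant and an open set of safe states from which no safety-prioritizing trajectory is both safe and bounded, for any CLF with convex symmetric sublevel sets and any tuning.

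## I. Introduction

A CLF and a CBF each impose one affine inequality on the control input [2], [3]. For a scalar input, Wang and Krstić [1] characterize when the two inequalities have a common solution and give families of closed-form laws that select one. Where there is none, their modified laws enforce only the barrier inequality, and asymptotic stability is proved locally.

*Compatibility as a Restriction on the CLF:* In [1] the CLF is given. A designer who finds it incompatible can look for a better one, or can keep it and rely on the modified laws. We ask whether either remedy must succeed when the plant is globally safely stabilizable. For the CLFs in common use, both can fail, even if the plant is linear and the safe set is a half-space.

*Scalar Structure: One-Sided Constraint, Two-Sided Certificate:* On the boundary of a half-space, a scalar input can act on the zero dynamics in one direction only. This suffices to control an unstable oscillation, because the input can wait for the right phase. An even CLF, however, would also certify the reflected constraint. Similar symmetry obstructions drive our results on polynomials and on the modified laws.

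*Relation to Constrained Control and Safety Filters:* The role of real eigenvalues under one-sided inputs goes back to Brammer [4]. The role of zeros under state constraints is developed in [5], [6], and for CBFs in [7]. For safety filters of linear gains, Mestres et al. [8] prove that a positive real zero produces unbounded trajectories. For nonreal unstable zeros they give examples of both convergence and divergence. Planar filters are analyzed in [9], and safe linear feedback is characterized in [10].

*Contributions — Exact Conditions and Two Impossibility Results:* For controllable single-input linear plants with an affine barrier of relative degree one, we prove the following.

1. The barrier zeros give necessary and sufficient conditions for the existence of a globally compatible CLF, of an even one, and of a quadratic one.
2. In order three, a nonreal unstable pair of zeros permits a globally compatible convex $C^1$ CLF. It excludes every polynomial one when the barrier's class-$\mathcal K$ function grows at most linearly.
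3. In order five, there is a globally safely stabilizable plant on which all safety-prioritizing laws, built from all CLFs with convex symmetric sublevel sets, fail on a common open set. For these CLFs, the local conclusion of [1, Theorem 3] cannot be made even semiglobal.

*Comparison with Prior Work:* Converse theorems such as [11] supply compatible pairs without prescribing a symmetric or polynomial CLF. Ahmadi, Krstić, and Parrilo [12] found a globally asymptotically stable nonlinear vector field with no polynomial Lyapunov function. Our second result is an analogue in which the plant is linear and a single affine constraint causes the failure. Our third result is in the spirit of Fuller's obstruction to saturated linear control [13], but it covers an infinite-dimensional class of nonlinear laws. The existence proofs adapt forwarding [15], [16] and the use of convex optimal value functions [17].

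*Organization:* Section II fixes the setting, Section III states the results, and Section IV gives examples. Section V concludes. The proofs are in the appendices.

## II. Preliminaries and Problem Statement

*Notation:* The classes $\mathcal K$ and $\mathcal K^e_\infty$ are as in [1], and $y_+=\max\{y,0\}$. Positive constants $c,C$ may change from line to line.

Consider a controllable plant and a safe set
$$\dot x=Ax+bu,\qquad h(x)=1+\ell^\top x,\qquad \mathcal C=\{h\ge0\},\tag{1}$$
with $x\in\mathbb R^n$, $u\in\mathbb R$, and $\ell^\top b\neq0$. We scale the input so that $\ell^\top b=1$, and write $f(x)=Ax$, $g=b$, and $y=\ell^\top x$. The *barrier zeros* are the roots, with multiplicity, of the monic polynomial
$$N(s)=\ell^\top\operatorname{adj}(sI-A)\,b .$$

**Definition 1 (CLF).** A CLF is a positive definite, proper $C^1$ function $V$ on $\mathbb R^n$ for which some $\alpha\in\mathcal K$ satisfies $L_fV<-\alpha(|x|)$ at all $x\ne0$ with $L_gV=0$.

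**Definition 2 (Compatibility).** A CLF $V$ is *compatible* if there are $\alpha\in\mathcal K$ and $\alpha_h\in\mathcal K_\infty^e$ such that, at every $x\in\mathbb R^n\setminus\{0\}$, some $u$ gives
$$\dot V<-\alpha(|x|),\qquad \dot h>-\alpha_h(h).\tag{2}$$

This is the property characterized in [1, Theorems 1 and 2]. The inequalities are strict and affine in $u$, so a partition of unity yields a feedback, smooth off the origin, that satisfies both [18]. We call its solutions *certified*. Along them $V$ decreases to zero. They stay in $\mathcal C$ if they start there, since $\dot h>0$ on $\partial\mathcal C$.

A compatible CLF therefore makes (1) *globally safely stabilizable*: some feedback, continuous off the origin, keeps $\mathcal C$ invariant, makes the origin asymptotically stable, and attracts all of $\mathcal C$.

**Definition 3 (Safety priority).** A locally absolutely continuous trajectory of (1) is *safety-prioritizing for $V$* if, at almost every time at which it lies in $\mathcal C$,
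$$\dot V>0\ \Longrightarrow\ L_gV>0\ \text{ and }\ \dot h\le0 .\tag{3}$$

The laws $k_{\rm l}^*$ and $k_{\rm m}^*$ of [1] satisfy (3) for every choice of their free functions. They decrease $V$ except at incompatible states, where $L_gV>0$ and they impose $\dot h=-\alpha_h(h)$. The blended laws $k_{\rm l}^\sharp$ and $k_{\rm m}^\sharp$ also satisfy (3), because the blend lowers $u$ at those states and still decreases $V$ elsewhere. So does the minimum-norm safety filter of any nominal law with $\dot V\le0$.

**Definition 4 (Balance).** For $\rho\ge1$, a CLF is *$\rho$-balanced* if each of its sublevel sets $S$ is convex and satisfies $-S\subset\rho S$.

These notions are unchanged by linear state transformations and by substitutions $u\mapsto u+Kx$. We may therefore take (1) to be a chain of $n$ integrators with $y=N(D)x_1$, where $D=d/dt$. For a zero $\lambda$, write $N(s)=(s-\lambda)N_\lambda(s)$. Then $\xi=N_\lambda(D)x_1$ is a nonzero linear function of $x_1,\dots,x_{n-1}$, and
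$$\dot\xi=\lambda\xi+y.\tag{4}$$

*Problem Statement:* Determine which classes of CLFs contain a compatible member. Then decide whether safety-prioritizing laws recover global convergence when the CLF is incompatible.

## III. Main Results

### A. Necessary and Sufficient Conditions on the Zeros

**Theorem 1.** *For the system (1):*

*(i) A compatible CLF exists if and only if no barrier zero is real and positive. This is also equivalent to global safe stabilizability, and the CLF can be chosen convex.*

*(ii) An even compatible CLF exists if and only if no barrier zero has positive real part. It can then be chosen polynomial.*

*(iii) A quadratic compatible CLF exists if and only if all barrier zeros have negative real part, except possibly a simple zero at the origin.*

*In each case of existence, one can take $\alpha_h(s)=\gamma s$ for any prescribed $\gamma>0$, and satisfy (2) with inputs that tend to zero as $x\to0$.*

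*Proof.* See Appendix A. ∎

**Remark 1.** The spectral condition in (i) is of the classical type found in [4], [5], and the minimum-phase case of (iii) is standard. Part (i) serves as a benchmark: the failures below are caused by the choice of CLF, since the plants can be safely stabilized.

### B. Nonexistence of Polynomial Compatible CLFs

Theorem 1(ii) leaves room for polynomials with terms of odd degree. The next result closes that gap in order three.

**Theorem 2.** *Let $n=3$, and let the barrier zeros be $\sigma\pm i\omega$ with $\sigma,\omega>0$. Then (1) has a convex compatible CLF with $\alpha_h(s)=s$. However, no polynomial CLF is compatible for any $\alpha\in\mathcal K$ and any $\alpha_h\in\mathcal K^e_\infty$ satisfying*
$$\limsup_{s\to\infty}\alpha_h(s)/s<\infty.\tag{5}$$

*Proof.* See Appendix B. ∎

The polynomial need not be convex or even, and its leading form need not be definite.

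**Corollary 1.** *For $n\le3$, a polynomial CLF that is compatible under (5) exists if and only if no barrier zero has positive real part. Three is the least order of a globally safely stabilizable system (1) with no such CLF.*

*Proof.* Apply Theorem 1(i), Theorem 1(ii), and Theorem 2. For $n\le2$ all zeros are real. ∎

### C. Failure of Safety Priority

A trajectory can cross an incompatible region and still converge. The next result shows that a designer cannot always arrange this.

**Theorem 3.** *For every $\rho\ge1$ there is $\varepsilon_0>0$ with the following property. Let $n=5$, $0<\varepsilon<\varepsilon_0$, and*
$$N(s)=\big((s-1)^2+\varepsilon^2\big)\big((s-1)^2+4\varepsilon^2\big).\tag{6}$$
*Then (1) is globally safely stabilizable. Nevertheless, there is a nonempty open set $\Omega\subset\operatorname{Int}(\mathcal C)$ such that, for every $\rho$-balanced CLF $V$, no safety-prioritizing trajectory starting in $\Omega$ remains in a bounded subset of $\mathcal C$ for all $t\geq0$.*

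*Proof.* See Appendix C. ∎

**Remark 2.** The set $\Omega$ does not depend on $V$, on $\alpha$, on $\alpha_h$, or on the law. Condition (5) is not assumed. The theorem concerns trajectories, so it also covers time-varying, dynamic, and discontinuous laws that obey (3). The open-loop poles are arbitrary.

**Remark 3.** Every quadratic CLF is $1$-balanced. Polynomial CLFs of degree at most $d$ with convex sublevel sets are $\rho$-balanced with $\rho$ depending only on $d$. Indeed, if $V(x)\le a$, then $\tau\mapsto V(\tau x)$ vanishes at $0$ and is bounded by $a$ on $[0,1]$. The absolute values of its coefficients sum to at most $C_da$, with $C_d\ge1$, so $V(-x/C_d)\le a$. Thus, for each $d$, one fifth-order plant defeats all these CLFs.

## IV. Examples

Consider the triple integrator with $h=1+n_0x_1+n_1x_2+x_3$, so that $N(s)=s^2+n_1s+n_0$.

| $N(s)$ | Compatible CLFs |
|---|---|
| $s^2+2s+2$ | A quadratic one exists. |
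| $s^2+1$ | An even polynomial one exists, but no quadratic one. |
| $s^2-2s+2$ | A convex one exists, but no even one and, under (5), no polynomial one. |
| $s^2-3s+2$ | None exists. |

The third plant has an elementary safe stabilizer of the clipped linear type used in [14]:
$$u=x_3-2x_1+v,\qquad v=\max\{-\tfrac12,\ x_1-3x_2-4x_3\}.$$
It gives $\dot h+h=1+v\ge\frac12$. The variable $\eta=x_1+x_2$ satisfies
$$\ddot\eta-2\dot\eta+2\eta=v=\max\{-\tfrac12,\ \eta-4\dot\eta\}.$$
While $v$ is clipped, $\eta-4\dot\eta$ oscillates about $-\frac14$, so clipping ends in finite time. Measuring time from that instant, we have $(D+1)^2v=0$, $v(0)=-\frac12$, and $\dot v(0)\ge0$. Hence $v(t)\ge-\frac12(1+t)e^{-t}$, and clipping never resumes. The unclipped loop has characteristic polynomial $(s+1)^3$, so every trajectory converges.

## V. Conclusion

For single-input linear plants with an affine barrier of relative degree one, the compatibility condition of [1] loses nothing if arbitrary $C^1$ CLFs are allowed. Quadratic and even CLFs cover strictly smaller classes of plants, which the zeros identify exactly. Polynomial CLFs can all be incompatible in order three under (5), and safety priority can fail for all CLFs of a given balance in order five.

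Theorem 2 uses compatibility on all of $\mathbb R^n$, as [1] does. We have not decided whether it extends to superlinear $\alpha_h$, or to all higher-order plants with unstable zeros.

## Appendix A: Proof of Theorem 1

*1) Necessity in (i):* Let $\lambda>0$ be a zero. Along a safe trajectory, (4) gives $\dot\xi\ge\lambda\xi-1$. Every safe trajectory starting with $\xi>1/\lambda$ is therefore unbounded. So (1) is not globally safely stabilizable and has no compatible CLF.

*2) Necessity in (ii):* Let $V$ be even and compatible. On $\{y=-1\}$ some input gives $\dot V<0$ and $\dot y>0$. By the symmetry $(x,u)\mapsto(-x,-u)$, on $\{y=1\}$ some input gives $\dot V<0$ and $\dot y<0$. A partition of unity yields a feedback that decreases $V$ and keeps $\{|y|\le1\}$ invariant. Its solutions are bounded.

If a zero has real part $\sigma>0$, then $\frac{d}{dt}|\xi|\ge\sigma|\xi|-1$ in this slab. Starting with $y=0$ and $|\xi|>1/\sigma$ gives a contradiction.

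*3) Necessity in (iii):* Write $\dot x=A_0x+b\dot y$, where $A_0=A-b\ell^\top A$. The subspace $\ker\ell^\top$ is $A_0$-invariant, and the eigenvalues on it are the barrier zeros. If $x^\top Px$ is compatible, then on $\{y=-1\}$,
$$b^\top Px\ge0\ \Longrightarrow\ x^\top PA_0x<0.$$
Let $x$ tend to infinity in a direction $z\in\ker\ell^\top$. We obtain $z^\top PA_0z\le0$ when $b^\top Pz>0$, and hence, replacing $z$ by $-z$, when $b^\top Pz<0$. When $b^\top Pz=0$ and $z\neq0$, the CLF property gives strict inequality.

Thus the zero dynamics are Lyapunov stable. Solutions in their center subspace are recurrent, so $z^\top Pz$ is constant along them and $z^\top PA_0z=0$ there. That subspace therefore meets $\ker b^\top P$ only at $0$, and its dimension is at most one.

*4) Reduction for Sufficiency:* Set $v=u+\ell^\top(A+\gamma I)x$. Then $\dot x=Fx+bv$ with $F=A-b\ell^\top(A+\gamma I)$, and the barrier inequality becomes $v>-\gamma$. Since $\dot y=-\gamma y+v$ and $N$ is feedback invariant,
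$$\det(sI-F)=(s+\gamma)N(s).$$

*5) Sufficiency in (iii):* If $F$ is Hurwitz, take $v=0$ and a quadratic Lyapunov function. Otherwise choose coordinates with $\dot w=F_1w+b_1v$ and $\dot z=v$, where $F_1$ is Hurwitz. Let $F_1^\top P+PF_1=-I$, and take
$$V=w^\top Pw+z^2,\qquad v=-\mu z/\sqrt{1+z^2}.$$
For small $\mu\in(0,\gamma)$, Young's inequality gives $\dot V\le-|w|^2/2-\mu z^2/\sqrt{1+z^2}$. This implies (2).

*6) Sufficiency in (ii):* Let $(F,b)$ be any controllable pair with spectrum in the closed left half-plane, and let $\beta>0$. We construct an even polynomial $V$ and a smooth feedback $\kappa$, both zero at the origin, such that
$$|\kappa|\le\beta,\qquad V\ge c|x|^2,\qquad \dot V\le-c|x|^2 .\tag{7}$$
Taking $\beta<\gamma$ then proves the claim.

We use induction on the number of eigenvalues on the imaginary axis. If there are none, take $\kappa=0$ and $V$ quadratic. Otherwise choose an invariant line or plane on which $F$ is, in suitable coordinates, a skew-symmetric matrix $J$. For a plane we have $J^2=-\omega^2I$ with $\omega\ne0$.

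The quotient system $\dot w=F_1w+b_1v$ has a pair $V_1,\kappa_1$ satisfying (7) with bound $\beta/2$. Let $K=\kappa_1'(0)$. The quadratic terms in (7) show that $F_1+b_1K$ is Hurwitz. Its spectrum is disjoint from that of $J$, so there is a complementary linear coordinate $z$ with
$$\dot z=Jz+b_2(v-Kw).$$
Controllability gives $b_2\ne0$. Also, $|\kappa_1(w)-Kw|\le C|w|^2$ for all $w$.

Define
$$Q=1+V_1,\qquad r=|z|^2,\qquad \zeta=b_2^\top z,\qquad U=Q^3+\delta Qr,\qquad E=3Q^2+\delta r.$$
Choose an integer $m\geq0$ with $|\nabla V_1\cdot b_1|\le C|w|Q^m$. Set $\kappa=\kappa_1+\eta$, where $\eta=-\mu\zeta/U^{m+1}$. Then
$$\dot U\le-cE|w|^2+C\delta Q|z||w|^2+CEQ^m|w||\eta|-2\delta\mu Q\zeta^2/U^{m+1}.$$
Since $\delta Q|z|\le\sqrt\delta E$, a small fixed $\delta$ absorbs the second term into the first. Since $EQ^{2m}\le3U^{m+1}$, the third term is at most
$$\tfrac c4E|w|^2+C\mu^2\zeta^2/U^{m+1}.$$
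For small $\mu$ we therefore have $|\eta|\le\beta/2$ and
$$\tfrac{d}{dt}U^{m+2}\le-c\big[(1+r)|w|^2+\zeta^2\big].$$

Let $S=0$ if $z$ is scalar, and let $S=-\zeta\,b_2^\top Jz/(\omega^2|b_2|^2)$ otherwise. In both cases $\nabla S\cdot Jz\le-r+C\zeta^2$. Along the closed loop,
$$\dot S\le-r/2+C\big[(1+r)|w|^2+\zeta^2\big].$$
For small $\theta>0$, the even polynomial $V=U^{m+2}-1+\theta S$ satisfies (7).

*7) Sufficiency in (i):* Let $\beta=\gamma/3$. We first show that every state can be steered to $0$ in finite time by a bounded input $v\ge-\beta$.

The set of such states is convex and consists of the points $-\int_0^Te^{-Ft}bv(t)\,dt$. If it is not $\mathbb R^n$, some functional $\nu^\top x$ with $\nu\ne0$ is bounded above on it. Then $\varphi(t)=\nu^\top e^{-Ft}b$ is nonnegative, because $v$ may be arbitrarily large. It is integrable, as $v=-\beta$ shows, and it is nonzero by controllability.

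The rational Laplace transform of $\varphi$ thus has all its poles in the open left half-plane. The Laplace transform of a nonnegative function is singular at the real point of its axis of convergence [19, Ch. II, §5]. Hence $-F$ has a negative real eigenvalue, contrary to the hypothesis.

It follows that
$$V_0(x)=\min_{v\ge-\beta}\int_0^\infty\big(|x(t)|^2+v(t)^2\big)\,dt$$
is finite and convex. The minimum exists by projection onto a closed convex set in $L^2$. Comparison with the unconstrained problem gives $V_0\ge c|x|^2$.

For $p\in\partial V_0(x)$, an optimal trajectory satisfies
$$-\int_0^t\big(|x(\tau)|^2+v(\tau)^2\big)d\tau=V_0(x(t))-V_0(x)\ge p\cdot(x(t)-x).$$
Write the last term as an integral, bound the terms containing $v$ below by their minimum, divide by $t$, and let $t\to0$. This gives
$$p\cdot Fx+|x|^2+\min_{v\ge-\beta}\big(v\,p\cdot b+v^2\big)\le0.\tag{8}$$

To obtain a $C^1$ function, choose $K$ with $F+bK$ Hurwitz and a strict Lyapunov matrix $P$ for it. Scale $P$ so that $|Ke|\le\beta$ when $e^\top Pe<1$. Let $q(e)=e^\top Pe/(1-e^\top Pe)$ on this ellipsoid and $q=+\infty$ elsewhere. Define
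$$V(x)=\min_e\,[V_0(x-e)+q(e)].$$
This function is convex, vanishes at $0$, and satisfies $V\ge c|x|^2$.

If $e$ is the minimizer, then $V(x+d)\le V_0(x-e)+q(e+d)$, with equality at $d=0$. So $V$ is differentiable, hence $C^1$ by convexity, and
$$p:=\nabla V(x)=\nabla q(e)\in\partial V_0(x-e).$$
Take $v=\max\{-\beta,-p\cdot b/2\}+Ke$. Then $v>-\gamma$, and $v\to0$ as $x\to0$. Applying (8) at $x-e$ gives
$$\dot V\le-|x-e|^2+\nabla q(e)\cdot(F+bK)e\le-c|x|^2 .\qquad∎$$

## Appendix B: Proof of Theorem 2

Existence follows from Theorem 1(i). Suppose that a polynomial $V$ of degree $d$ is compatible under (5).

*1) The Leading Form:* Use the coordinates $x=(\xi,y)\in\mathbb C\times\mathbb R$ from (4), with $\lambda=\sigma+i\omega$. Let $L$ denote differentiation along $\dot\xi=\lambda\xi+y$ with $y$ fixed, so that $\dot V=LV+V_y\dot y$. By (5), $\alpha_h(h)\le\gamma(1+y_+)$ everywhere for some $\gamma>0$. Hence (2) implies
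$$V_y>0\ \Longrightarrow\ LV<\gamma(1+y_+)V_y.\tag{9}$$

Let $P$ be the homogeneous part of $V$ of degree $d$. Then $P\ge0$ and $d$ is even. Consider a certified solution starting at a zero of $P$ of norm $R$, with $R$ large. Along it $V\le CR^{d-1}$. For each fixed $c_0>0$, it follows that
$$P(x/|x|)\le C/R\quad\text{whenever }|x|\ge c_0R.\tag{10}$$

*2) Contradiction:* There are two cases.

**Case 1.** ($P_y\not\equiv0$) Letting $x$ tend to infinity along rays in (9) gives $LP\le\gamma|yP_y|$ wherever $P_y>0$. Both sides are even, while $P_y$ is odd. The inequality therefore holds wherever $P_y\neq0$, and hence everywhere.

Write $P=y^jQ$ with $Q_0(\xi):=Q(\xi,0)\not\equiv0$. Then $j$ is even and $Q_0\ge0$. Dividing the inequality by $y^j$ and letting $y\to0$ gives
$$\tfrac{d}{dt}Q_0(e^{\lambda t}\xi)\le\gamma j\,Q_0(e^{\lambda t}\xi).$$
If $j=0$, letting $t\to-\infty$ yields $Q_0(\xi)\le Q_0(0)=0$ for all $\xi$, which is impossible. So $j>0$, and $P$ vanishes on $\{y=0\}$.

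If $Q_0$ vanished at some $\xi\ne0$, Gronwall's inequality would make it vanish on the forward spiral through $\xi$. This spiral meets every ray, so homogeneity would give $Q_0\equiv0$. Hence $Q_0(\xi)>0$ for $\xi\ne0$. Choose $\delta\in(0,\sigma)$ such that $P>0$ on $\{|y|=\delta|\xi|\}\setminus\{0\}$.

Start a certified solution at $(R,0)$. While $|y|\le\delta|\xi|$, we have $\frac{d}{dt}|\xi|\ge(\sigma-\delta)|\xi|$. The solution is bounded, so it reaches $|y|=\delta|\xi|$ with $|\xi|\ge R$. This contradicts (10) for large $R$.

**Case 2.** ($P_y\equiv0$) Now $P$ is a nonzero form in the two real coordinates of $\xi$. It vanishes at finitely many angles $\theta_i$. Fix $r\in(0,1/(2|\lambda|)]$ such that $r\le|\sin\theta_i|/(2\omega)$ whenever $\sin\theta_i\ne0$.

Start a certified solution at $(0,R)$, and follow it while $|\xi|\le ry$. There,
$$\tfrac{d}{dt}\operatorname{Re}\xi\ge y/2,\qquad \dot y\ge-\gamma(1+y).$$
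The second inequality gives $y\ge cR$ for $t\le1$. The first then gives $y\ge\operatorname{Re}\xi/r\ge cR/(2r)$ for $t\ge1$. Thus $y\ge c_0R$ throughout, with $c_0$ independent of $R$. Since $\operatorname{Re}\xi$ is bounded, the ratio $\chi=|\xi|/y$ eventually reaches $r$.

For large $R$ we have $\dot\chi\le1+|\lambda|r+2\gamma r$. The final passage from $\chi=r/2$ to $\chi=r$ therefore lasts at least some $\tau>0$ independent of $R$. By (10), during this passage $\theta=\arg\xi$ stays within $o(1)$ of a single $\theta_i$ as $R\to\infty$. But
$$\dot\theta=\omega-\frac{\sin\theta}{\chi}.$$
Whether or not $\sin\theta_i=0$, the choice of $r$ gives $|\dot\theta|\ge\omega-o(1)$. So $\theta$ changes by at least $\omega\tau-o(1)$, a contradiction. ∎

## Appendix C: Proof of Theorem 3

The zeros in (6) are nonreal, so Theorem 1(i) gives global safe stabilizability. For the negative claim, we show that (3) forces the input to wait until a slow oscillation nears zero, and then to apply a large pulse. That pulse starts a larger oscillation.

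Use the coordinates $z_k=(D-1)^kx_1$ for $0\le k\le4$. Then
$$\dot z_k=z_k+z_{k+1}\ \ (k\le3),\qquad h=1+z_4+5\varepsilon^2z_2+4\varepsilon^4z_0,$$
and $L_gV=\partial V/\partial z_4$. Set
$$\theta=\frac1{4\rho},\qquad \Lambda=(1+4\rho)^4,\qquad \delta=\frac1{100\rho\Lambda}.$$
Every smallness condition on $\varepsilon$ below depends only on $\rho$.

*1) A Cone on Which All Balanced CLFs Agree:*

**Lemma 1.** *Let $V$ be a $\rho$-balanced CLF. If $z_0\ne0$ and $|z_k|\le2\delta|z_0|$ for $1\le k\le4$, then $L_gV$ has the sign of $z_0$, and*
$$\dot V\le0\ \Longrightarrow\ \dot z_4/z_0\le-1/(2\Lambda).$$

*Proof.* Replacing $V(z)$ by $V(-z)$ if necessary, assume $z_0>0$. Identify a polynomial $\nu(r)=\sum c_kr^k$ of degree at most four with the functional $\nu[z]=\sum c_kz_k$. Let $S$ be the sublevel set through $z$. Put $H(\nu)=\max_S\nu[\cdot]$ for real $\nu$, and $\|\nu\|=\max_S|\nu[\cdot]|$ for complex $\nu$. Balance gives $\|\nu\|\le\rho H(\nu)$ for real $\nu$.

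Let $M\ne0$ be real of degree at most three, and let $z'$ maximize $M[\cdot]$ on $S$. A CLF has no nonzero critical point, so $\nabla V(z')$ is a positive multiple of $M$. Thus $L_gV(z')=0$, and the CLF property gives $((1+r)M)[z']<0$. Evaluating at $z'$ yields
$$H((\eta-r)M)\ge(1+\eta)H(M),\qquad\eta\ge0.\tag{11}$$
For complex $M$ we have $\|M\|=\max_\phi H(\operatorname{Re}e^{i\phi}M)$. So (11) with $\eta=0$ gives $\|rM\|\ge\|M\|$, and consequently
$$\|(r-\eta)M\|\ge\tfrac12\|M\|\qquad(\eta\in\mathbb C,\ |\eta|\le\theta).\tag{12}$$

Now let $\nu=\nabla V(z)$. Convexity of $S$ gives $H(\nu)=\nu[z]>0$. We locate the roots of $\nu$ by removing factors, as in Fejér's classical argument for extremal polynomials.

Write $\nu=\Pi M$, where $\Pi$ is monic and contains exactly the roots of modulus at most $\theta$. Let $j=\deg\Pi$. For both $M$ and $\nu$, the absolute values of the coefficients sum to at most $\Lambda|M(0)|$. Using (12) $j$ times,
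$$(1-2\delta\Lambda)|M(0)|z_0\le\|M\|\le2^j\rho\,\nu[z]\le2^j\rho\,(\theta^j+2\delta\Lambda)|M(0)|z_0 .$$
If $j\ge1$, this implies $1\le\frac12+34\rho\delta\Lambda$, which is false. So $j=0$ and $\sum|c_k|\le\Lambda|c_0|$. Since $\nu[z]>0$, we have $c_0>0$. Therefore
$$\dot V=\sum_{k\le3}c_k(z_k+z_{k+1})+c_4\dot z_4\ge\tfrac12c_0z_0+c_4\dot z_4.\tag{13}$$

By (13) and the CLF property, $c_4=L_gV$ does not vanish on the connected half-cone $z_0>0$. Its sign can thus be found at $z=(z_0,0,0,0,0)$. If $c_4<0$ there, then $\nu=(\eta-r)M$ for some $\eta>0$ and some real $M$ with $M(0)>0$. By (11),
$$\eta M(0)z_0=H(\nu)\ge(1+\eta)H(M)\ge(1+\eta)M(0)z_0,$$
a contradiction. Hence $0<c_4\le\Lambda c_0$ on the half-cone, and (13) completes the proof. ∎

For small $\varepsilon$, it follows that $\dot V\le0$ implies $\dot h/z_0\le-1/(4\Lambda)\le-25\delta$ on this cone.

*2) Rescaled Dynamics:* Suppose a safety-prioritizing trajectory remains in a bounded subset of $\mathcal C$. Define
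$$p=e^{-t}\big(x_1+1/N(0)\big),\qquad w=e^{-t}h\ge0.$$
Then $|e^tp^{(k)}-z_k|\le1$ for $k\le4$, and
$$p^{(4)}+5\varepsilon^2p''+4\varepsilon^4p=w.\tag{14}$$
Call a time *slow* if
$$|p|\ge10/\delta,\qquad\max\{|p'|,|p''|,|p'''|,w\}\le\delta|p|.\tag{15}$$

At a slow time, and for small $\varepsilon$, (14) gives $|p^{(4)}|\le1.1\delta|p|$. Hence $z$ lies in the cone of Lemma 1, $z_0$ has the sign of $p$, and $|z_0|\ge0.9e^t|p|$.

If $p>0$, then $\dot h\le0$: this follows from (3) when $\dot V>0$, and from Lemma 1 otherwise. If $p<0$, then $L_gV<0$, so (3) forces $\dot V\le0$, and therefore $\dot h\ge25\delta|z_0|$. Since $\dot w=e^{-t}\dot h-w$, at almost every slow time
$$p>0\ \Longrightarrow\ \dot w\le-w,\qquad p<0\ \Longrightarrow\ \dot w\ge\delta|p|.\tag{16}$$
The CLF plays no further role.

*3) Crossings:* Given a time $t_0$, let $q$ solve the homogeneous version of (14) with the same four initial values as $p$ at $t_0$. Call $t_0$ a *crossing of size $a$* if $a\ge2$ and
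$$0\le q(t_0)\le a/\delta,\qquad q'(t_0)=-a,\qquad\sup_t|q^{(k)}(t)|\le3a\varepsilon^{k-1}\quad(k=1,2,3).\tag{17}$$

At $t=0$, the quantities $(p,p',p'',p''',h)$ are affine coordinates on $\mathbb R^5$. The function
$$q(t)=\frac{3}{2\delta}\cos\varepsilon t-\frac3\varepsilon\sin\varepsilon t$$
satisfies (17) with $a=3$ and with strict inequalities. So there is a nonempty open set $\Omega\subset\operatorname{Int}(\mathcal C)$ of initial states for which $0$ is a crossing.

We show that each crossing of size $a$ is followed by one of size at least $2a$. This proves the theorem, because $p'$ is bounded along a bounded trajectory.

Relabel time so that the crossing occurs at $0$, and put $m(t)=\int_0^tw$. By (14),
$$p^{(k)}(t)=q^{(k)}(t)+\int_0^tG^{(k)}(t-\tau)w(\tau)\,d\tau,\qquad0\le k\le3,\tag{18}$$
where
$$G(t)=\varepsilon^{-3}\psi(\varepsilon t),\qquad\psi(s)=\frac{2\sin s-\sin2s}{6}=\frac{\sin s\,(1-\cos s)}3 .$$
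We use the following properties of this kernel.

- For $k\le3$ and $t\ge0$, we have $|\psi^{(k)}|\le5/3$ and $|G^{(k)}(t)|\le2t^{3-k}$.
- For $0\le\varepsilon t\le3.1$, we have $G(t)\ge ct^3$.
- The only zero of $\psi$ in $[3,4]$ is $\pi$. Moreover, $\psi'(\pi)=-2/3$ and $\psi(4)<0$.

*4) A Pulse Is Forced:* Let $T=1+7/\delta$ and $\mu=1/(4T^3)$. We claim that
$$m(T)\ge\mu a.\tag{19}$$
Otherwise every integral in (18) has modulus at most $a/2$ on $[0,T]$. On $[T-1,T]$, (17) gives $q\le-6a/\delta+a/2$ for small $\varepsilon$. Thus $p\le-5a/\delta$ there, and $|p^{(k)}|\le3.5a$ for $k=1,2,3$.

Every time in this interval with $w\le a$ is therefore slow, and (16) gives $\dot w\ge5a$ at almost every such time. It follows that $w\ge a$ on $[T-\frac12,T]$. Then $m(T)\ge a/2>\mu a$, a contradiction.

*5) The Pulse Starts a Long Slow Interval:* Let $L\ge T$ be a constant to be fixed. In this step, $c$ and $C$ may depend on $\rho$, but not on $L$ or $\varepsilon$.

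Since $h$ is bounded, so is $m$. Choose $t_*$ maximizing $m(t)e^{-t/L}$ on $[0,\infty)$, and put $M=m(t_*)$. With (19), this gives
$$m(t)\le Me^{(t-t_*)/L}\quad(t\ge0),\qquad a\le CMe^{-t_*/L}.\tag{20}$$
In particular $M\ge c$, and some $t_1\in[t_*+L,t_*+2L]$ has $w(t_1)\le e^2M$.

Consider a time $t=t_*+s\ge t_1$ for which
$$w(\tau)\le w(t_1)e^{-(\tau-t_1)}\quad\text{on }[t_1,t].\tag{21}$$
Splitting the integral at $t_*$ and $t_1$ and using (20) and (21), we obtain
$$\int_0^t|\tau-t_*|^jw(\tau)\,d\tau\le CML^j,\qquad0\le j\le3.\tag{22}$$
Since $s\ge L$, (17) and (20) give $|q(t)|\le CMs$, and $|q^{(k)}(t)|\le CM$ for $k=1,2,3$. Hence, by (18) and (22),
$$\max\{|p'|,|p''|,|p'''|,w\}\le CMs^2.\tag{23}$$

Suppose also that $s\le3/\varepsilon$. Then $G(t-\tau)\ge0$ for $\tau\ge t_*-0.1/\varepsilon$, and $G(t-\tau)\ge cs^3$ if in addition $\tau\le t_*$. By (20), the integral of $w$ before $t_*-0.1/\varepsilon$ is at most $Me^{-0.1/(\varepsilon L)}$, while $|G|\le\varepsilon^{-3}$. For $\varepsilon$ small in terms of $L$, it follows that
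$$p(t)\ge cMs^3-CMs.\tag{24}$$

Fix $L$, depending only on $\rho$, so large that (23) and (24) imply $p>0$ and both inequalities of (15) strictly. Take $\varepsilon$ small enough that also $2L<3/\varepsilon$.

Condition (21) is trivial at $t=t_1$, so $t_1$ is slow with $p>0$. Let $t_2\le t_*+4/\varepsilon$ be the largest time such that all of $[t_1,t_2]$ is slow with $p>0$. By (16), condition (21) holds up to $t_2$. The strict inequalities just obtained, together with continuity, imply $t_2>t_*+3/\varepsilon$.

*6) The Next Crossing Is Larger:* Put $\widehat M=m(t_2)\in[M,CM]$ and $\phi=\varepsilon(t_2-t_*)\in(3,4]$. We have
$$\varepsilon^{3-k}G^{(k)}(t_2-\tau)=\psi^{(k)}(\phi)+O(\varepsilon|\tau-t_*|),\qquad \varepsilon^{3-k}q^{(k)}(t_2)=O(M\varepsilon^2).$$
So (18) and (22) give
$$\varepsilon^{3-k}p^{(k)}(t_2)=\widehat M\big(\psi^{(k)}(\phi)+O(\varepsilon)\big),\qquad0\le k\le3,\tag{25}$$
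with constants depending only on $\rho$.

Because $p(t_2)>0$ and $\psi(4)<0$, we have $\phi<4$. One inequality in (15) is therefore an equality at $t_2$. In either case $p(t_2)=O(\widehat M\varepsilon^{-2})$. By (25), $\psi(\phi)=O(\varepsilon)$, so $\phi=\pi+O(\varepsilon)$ and
$$\hat a:=-p'(t_2)=\big(\tfrac23+O(\varepsilon)\big)\widehat M\varepsilon^{-2}.$$
For small $\varepsilon$, this exceeds $10$, $|p''(t_2)|$, $|p'''(t_2)|$, and $w(t_2)$. The equality in (15) must then be $p(t_2)=\hat a/\delta$.

The homogeneous solution associated with $t_2$ is
$$\hat q(t)=q(t)+\int_0^{t_2}G(t-\tau)w(\tau)\,d\tau .$$
For $k=1,2,3$ and all $t$, it satisfies
$$|\hat q^{(k)}|\le3a\varepsilon^{k-1}+\tfrac53\widehat M\varepsilon^{k-3}=\big(\tfrac52+O(\varepsilon)\big)\hat a\,\varepsilon^{k-1}\le3\hat a\,\varepsilon^{k-1}.$$
Thus $t_2$ is a crossing of size $\hat a$. Finally, (20) gives $\hat a\ge ca\varepsilon^{-2}\ge2a$. ∎
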